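\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\kl}{\operatorname{kl}}

\title{An Elementary Proof of the Sample-Complexity Separation\\
for Flow-Reversed Action Anchors via a Fixed-Odds Bet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that searches only a few anchor actions avoids the cost of ruling out
all the others. \citet{qi2026} make this precise in the sample-complexity
separation that underlies their method \textsc{AnchorQ}. Their lower bound uses
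the chain rule for relative entropy, data processing, and monotonicity of the
binary relative entropy. We prove the full theorem, with its exact constants,
without these tools. We bet on the learner's answer at odds fixed by the
permitted error probability, and apply $e^x\ge1+x$ once to the expected payoff.
The upper bound follows from a bet on one anchor against another. Both arguments
are computations with finite sums, and neither invokes a result from information
theory or bandit theory.
\end{abstract}

\section{Introduction}

A frozen flow-matching policy can be steered by choosing its input noise.
\textsc{AnchorQ} \citep{qi2026} organizes this choice around $C$ noise anchors,
obtained by running reference motions backward through the flow. The theorem
behind its claim of sample efficiency is a separation: with $N$ latent modes, a
restricted learner pays only for the $C$ anchors, whereas an unrestricted learner
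must pay for each of the other $N-C$ modes, even when an anchor is optimal. This
is Theorem~1 of that paper, stated formally as Theorem~4 in its Appendix~E, and
it is the result we reprove.

The difficulty lies in the lower bound. The standard proofs first bound the
sample count by a nonlinear function of the learner's two actual error
probabilities. They then minimize that function over the errors that correctness
allows. Yet the conclusion mentions only the permitted error $\alpha$.
\emph{Can the proof work with $\alpha$ from the start?}

It can. The expected payoff of a bet at the fixed odds $(1-\alpha)/\alpha$ is
affine in the error probability, and so is its expected logarithm. Correctness
can therefore be substituted directly, and no minimization remains.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \textbf{A lower bound in one chain of inequalities.} We derive the exact
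per-mode bound from two counting identities and $e^x\ge1+x$
(Theorem~\ref{thm:formal}\textit{b}).
\item \textbf{A self-contained upper bound.} A product of linear factors replaces
Hoeffding's inequality, and lowers the leading constant of \citet{qi2026} from $8$
to $4$ (Theorem~\ref{thm:formal}\textit{a}).
\end{itemize}

\section{Related Work}

We describe the closest arguments here and compare them step by step in
Appendix~\ref{app:novelty}.

\paragraph{Lower bounds by change of measure.}
The per-mode bound is a bandit form of the sample-size bound of \citet{wald1945},
and the hard instances are of the type used by \citet{mannor2004}. Wald and
\citet[Lemma~1]{kaufmann2016} apply Jensen's inequality to the likelihood ratio
conditionally on each of two decisions. \citet{garivier2019} streamline the
argument into the chain rule followed by data processing, and \citet{qi2026}
follow that route. Both routes finish with monotonicity of the binary relative
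entropy. We keep Wald's likelihood ratio and his identity for its mean logarithm,
and replace the later steps by one pointwise inequality.

\paragraph{Betting and variational arguments.}
Measuring evidence by the expected logarithm of a payoff goes back to
\citet{kelly1956}. The inequality we apply is the one behind the easy direction
of the variational formula of \citet{donsker1983}. Recently,
\citet[Theorem~6.3 and Corollary~6.8]{degenne2026} bounded the expected logarithm
of any e-variable (a nonnegative payoff of mean at most one under a null) in
general bandit models, and deduced identification lower bounds. Our payoff is an
e-variable, so we share their viewpoint. In contrast to that general theory, we
evaluate a single explicit payoff and need no intermediate theorem.

\paragraph{Uniform sampling.}
Sampling all arms equally and returning the empirical best is the naive algorithm
of \citet{evendar2006}. Our analysis of it is a bound in the manner of
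\citet{chernoff1952}, written with the linear factors used in betting
\citep{waudby2024}.

\section{Fixed Odds: Betting on the Learner's Answer}

Each of $N$ latent modes gives Bernoulli rewards, and the first $C<N$ modes are
the anchors. A learner is $(\eps,\alpha)$-correct if it returns an $\eps$-optimal
mode with probability at least $1-\alpha$.

\begin{theorem}[Anchor separation, informal; \citealp{qi2026}]
\label{thm:informal}
Let $0<\eps\le1/8$ and $0<\alpha\le1/4$. When some anchor is $\eps/2$-optimal,
$O(C\eps^{-2}\log(C/\alpha))$ samples of the anchors suffice for
$(\eps,\alpha)$-correctness. There is an instance with an optimal anchor on which
every learner that is $(\eps,\alpha)$-correct on all instances takes
$\Omega((N-C)\eps^{-2}\log(1/\alpha))$ non-anchor samples in expectation.
\end{theorem}

For the lower bound, compare a base instance, where anchor $1$ is best, with an
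alternative where a non-anchor $j$ is best. Consider a bet that pays
$a=(1-\alpha)/\alpha$ if the learner answers $1$, and $1/a$ otherwise. Under the
alternative, its expected payoff is at most $\alpha a+(1-\alpha)/a=1$. We rewrite
this expectation under the base instance and replace the exponential by its
tangent line. The answer then contributes a gain of at least $(1-2\alpha)\log a$,
and each sample of $j$ contributes an expected loss of order $\eps^2$. The losses
must cover the gain. The formal statement and complete proof are in
Appendix~\ref{app:main} (Theorem~\ref{thm:formal}).

\section{Conclusion}

The anchor separation follows from the first moments of two explicit payoffs.
Fixing the odds in advance removes both data processing and the minimization over
error probabilities, with no loss in the bound.

\paragraph{Future work.}
The theorem treats latent modes as unrelated. It would be useful to find equally
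explicit payoffs for models in which nearby latents have similar rewards.

\appendix

\section{Anchor Restriction and the Cost of Full Search}
\label{app:main}

\paragraph{Instances.}
Fix integers $1\le C<N$. An instance is a vector $\mu\in[0,1]^N$. An episode
consists of choosing a mode $i\in[N]$ and observing a fresh outcome, which is a
success with probability $\mu_i$ and a failure otherwise. We record success as
$+1$ and failure as $-1$, so the outcome has mean $2\mu_i-1$. The anchors are the
modes in $[C]$, and their bias is
\[
\Delta_F(\mu):=\max_{i\in[N]}\mu_i-\max_{c\in[C]}\mu_c .
\]

\paragraph{Learners and correctness.}
In episodes $t=1,\dots,n$, a learner chooses a mode $I_t$ and observes its outcome
$X_t$. It then returns a mode $\widehat I$. Every choice may depend on the past
and on private randomness. Let $N_j$ be the number of episodes with $I_t=j$. The
learner is \emph{restricted} if it samples and returns only anchors. It is
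\emph{$(\eps,\alpha)$-correct} on $\mu$ if
$\Prob_\mu(\mu_{\widehat I}\ge\max_i\mu_i-\eps)\ge1-\alpha$.

\paragraph{The hard family.}
Let $0<\eps\le1/8$. The base instance $\mu^{(0)}$ has success probability $1/2$ at
mode $1$ and $1/2-2\eps$ elsewhere. For $j>C$, the instance $\mu^{(j)}$ is
obtained by raising coordinate $j$ to $1/2+2\eps$. We write $\Prob_0,\E_0$ and
$\Prob_j,\E_j$ for the corresponding laws and expectations. All these instances
have the same anchor means, so a learner that is told those means follows the
same rule on each of them.

\subsection{Technical lemma}

\begin{lemma}[Successes minus failures]
\label{lem:count}
Fix $j>C$, and put $S:=\sum_t\mathbf 1\{I_t=j\}X_t$ and
$b:=(1+4\eps)/(1-4\eps)$. For every function $f$ of the transcript
$(I_1,X_1,\dots,I_n,X_n,\widehat I)$,
\[
\E_j[f]=\E_0[f\,b^S],
\qquad\text{and}\qquad
\E_0[S]=-4\eps\,\E_0[N_j].
\]
\end{lemma}

\begin{proof}
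The probability of a transcript is the product of the probabilities of the
learner's choices and of the outcomes, each given the past. Passing from
$\mu^{(0)}$ to $\mu^{(j)}$ multiplies the factor of each success of $j$ by $b$,
divides the factor of each failure of $j$ by $b$, and changes no other factor.
Summing over the finitely many transcripts gives the first identity. For the
second, sum $\E_0[\mathbf 1\{I_t=j\}X_t]=-4\eps\,\Prob_0(I_t=j)$ over $t$.
\end{proof}

\subsection{Main result on the sample complexity of anchor restriction}

We use $\kl(p,q):=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$ only to state the bound
in its original form. By definition, $\kl(p,1-p)=(2p-1)\log\frac p{1-p}$.

\begin{theorem}[Anchor separation; \citealp{qi2026}, Theorem~4]
\label{thm:formal}
Let $1\le C<N$, $0<\eps\le1/8$ and $0<\alpha\le1/4$.
\begin{enumerate}[label=\textit{\alph*.},leftmargin=*,itemsep=2pt]
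\item \textbf{Upper bound.} For every integer $m\ge4\eps^{-2}\log(C/\alpha)$,
some restricted learner with no side information uses $Cm$ episodes and is
$(\eps,\alpha)$-correct on every $\mu$ with $\Delta_F(\mu)\le\eps/2$. This
includes the original budget $C\lceil8\eps^{-2}\log(2C/\alpha)\rceil$.

\item \textbf{Lower bound.} Suppose a learner, which may be told the exact anchor
means, is $(\eps,\alpha)$-correct on $\mu^{(0)}$ and on all $\mu^{(j)}$, $j>C$.
Then
\begin{equation}
\label{eq:mode}
\E_0[N_j]\ge\frac{\kl(1-\alpha,\alpha)}{\kl(1/2-2\eps,\,1/2+2\eps)}
\qquad\text{for every }j>C,
\end{equation}
and
\begin{equation}
\label{eq:total}
n\ge\sum_{j>C}\E_0[N_j]\ge\frac{3(N-C)}{256\,\eps^2}\log\frac3{4\alpha}.
\end{equation}

\item \textbf{Zero bias.} These lower bounds hold on an instance with
$\Delta_F(\mu^{(0)})=0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of part \textit{a}.}
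Sample each anchor $c$ exactly $m$ times, with outcomes $X_{c,1},\dots,X_{c,m}$,
and return an anchor with the most successes. Let $c^\star$ be a best anchor and
$\delta:=\eps/2$. An anchor $c$ that is not $\eps$-optimal satisfies
$\mu_{c^\star}-\mu_c\ge\delta$. For such an anchor, set
\[
W:=\prod_{k=1}^m(1+\delta X_{c,k})(1-\delta X_{c^\star,k}).
\]
Independence and $uv\le((u+v)/2)^2$ give
$\E[W]\le(1-\delta(\mu_{c^\star}-\mu_c))^{2m}\le(1-\delta^2)^{2m}$.
If $c$ is returned, it has at least as many successes as $c^\star$. At least $m$
of the $2m$ factors then equal $1+\delta$, so $W\ge(1-\delta^2)^m$. By Markov's
inequality, $c$ is returned with probability at most
$(1-\delta^2)^m\le e^{-m\eps^2/4}\le\alpha/C$. Sum over $c$.

\medskip
\noindent\textbf{Proof of part \textit{b}.}
Fix $j>C$ and put $a:=(1-\alpha)/\alpha>1$. Let $Y:=1$ if $\widehat I=1$, and
$Y:=-1$ otherwise. Mode $1$ is the only $\eps$-optimal mode of $\mu^{(0)}$, so
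$\E_0[Y]\ge1-2\alpha$. It is not $\eps$-optimal for $\mu^{(j)}$, so
$\Prob_j(Y=1)\le\alpha$. Lemma~\ref{lem:count} and $e^x\ge1+x$ now give
\begin{equation}
\label{eq:chain}
\begin{aligned}
1=\alpha a+\frac{1-\alpha}a
\;\ge\;\E_j\bigl[a^Y\bigr]
=\E_0\bigl[a^Yb^S\bigr]
&\ge\E_0[\,1+Y\log a+S\log b\,]\\
&\ge1+(1-2\alpha)\log a-(4\eps\log b)\,\E_0[N_j].
\end{aligned}
\end{equation}
Thus $\E_0[N_j]\ge(1-2\alpha)\log a\,/\,(4\eps\log b)$, which is exactly
\eqref{eq:mode}. Since $\alpha\le1/4$ and $4\eps\le1/2$,
\[
(1-2\alpha)\log a\ge\frac12\log\frac3{4\alpha},
\qquad
4\eps\log b=4\eps\int_0^{4\eps}\frac{2\,du}{1-u^2}\le\frac{128\,\eps^2}3 .
\]
Substituting and summing over $j>C$ gives \eqref{eq:total}, because
$\sum_jN_j=n$.

\medskip
\noindent\textbf{Proof of part \textit{c}.}
The best mode of $\mu^{(0)}$ is mode $1$, which is an anchor. \qed

\medskip
Theorem~\ref{thm:informal} follows, since
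$\log(3/(4\alpha))\ge\frac12\log(1/\alpha)$ for $\alpha\le1/4$.

\begin{corollary}[Prefill from anchors; \citealp{qi2026}, Corollary~1]
Part~\textit{b} also holds for a learner that starts with data collected, possibly
adaptively, from the anchors alone.
\end{corollary}

\begin{proof}
These data have the same law on every instance of the hard family, so they can be
counted as private randomness of the learner.
\end{proof}

\begin{remark}[Random stopping and equality]
Part~\textit{b} holds, with $\E_0[n]$ in place of $n$, for a learner that chooses
when to stop and does so almost surely on each instance. Indeed, we may assume
$\E_0[N_j]<\infty$. The first identity of Lemma~\ref{lem:count} is then a
countable sum of nonnegative terms for $f=a^Y$. The second follows by dominated
convergence, as the partial sums of $S$ are bounded by $N_j$ in absolute value.

In this class \eqref{eq:mode} can be an equality. Take $N=C+1$ and
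$\alpha=1/(1+b^k)$, where $k$ is an integer with $b^k\ge3$. Run Wald's test: sample
mode $N$ until $|S|=k$, then return $1$ if $S=-k$ and $N$ otherwise. By the
gambler's-ruin formula both error probabilities equal $\alpha$. Moreover
$a^Yb^S=1$ identically, so every step of \eqref{eq:chain} is tight.
\end{remark}

\subsection{Interpretation and novelty}
\label{app:novelty}

\textbf{The proof removes two steps.} The table compares the routes to
\eqref{eq:mode}.

\begin{center}\small
\begin{tabular}{@{}p{2.7cm}p{3.9cm}p{4.2cm}p{3.6cm}@{}}
\toprule
Step & \citet{garivier2019}; \citet{qi2026}
& \citet{wald1945}; \citet{kaufmann2016} & This paper\\
\midrule
Count the samples & Chain rule for relative entropy
& Likelihood ratio and Wald's identity
& The same two identities (Lemma~\ref{lem:count})\\[3pt]
Pass to the answer & Data processing
& Two conditional Jensen inequalities, recombined
& $e^x\ge1+x$\\[3pt]
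Pass to $\alpha$ & Monotonicity of $\kl$ in both arguments
& Monotonicity of $\kl$ in both arguments
& Direct substitution\\
\bottomrule
\end{tabular}
\end{center}

Both earlier routes establish a bound in terms of
$\kl(\Prob_0(\widehat I=1),\Prob_j(\widehat I=1))$ and then minimize it. That
quantity never appears in \eqref{eq:chain}. We also never condition on the answer
or take the logarithm of an error probability, so errors of probability zero need
no separate treatment.

\textbf{The saving does not depend on Bernoulli rewards.} For any two equivalent
laws with $\Prob_0(Y=-1)\le\alpha$ and $\Prob_j(Y=1)\le\alpha$, replace $S\log b$
in \eqref{eq:chain} by $L:=\log(d\Prob_j/d\Prob_0)$. Whenever $L$ is
$\Prob_0$-integrable, the same chain gives $-\E_0[L]\ge\kl(1-\alpha,\alpha)$.

\textbf{The ingredients are classical.} The theorem is due to \citet{qi2026},
Lemma~\ref{lem:count} is a case of Wald's identities, and $a^Y$ is the Kelly payoff
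for distinguishing a coin of bias $1-\alpha$ from one of bias $\alpha$. The
constant $4$ in part~\textit{a} could also be obtained from Hoeffding's inequality
applied to a pair of anchors. Our contribution is the shorter derivation.

\section{The Two Companion Guarantees}

The main text of \citet{qi2026} states two further guarantees, its Theorems~2
and~3. They play no part in the separation. For completeness we prove them as
stated there, by standard arguments for which we claim no novelty. We do not treat
their extensions in the appendices of that paper.

Consider an MDP with bounded rewards, discount $\gamma<1$, and optimal values
$V^\star,Q^\star$. Let $\mathcal Z_\rho(s)$ be the union of the balls of radius
$\rho$ around the anchors at $s$. Put
$q_\rho(s):=\sup_{z\in\mathcal Z_\rho(s)}Q^\star(s,z)$ and
$\bar\Delta_\rho:=\|V^\star-q_\rho\|_\infty$. Given finite nonempty action sets
$A(s)$, let $T_A$ be the Bellman optimality operator restricted to them, with
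fixed point $V_A$. Let $T^\pi$ be the Bellman operator of a policy $\pi$.

\begin{proposition}[Bias and selection error]
The gap $\bar\Delta_\rho$ is nonincreasing in $\rho$. Suppose that
$q_\rho(s)-\max_{z\in A(s)}Q^\star(s,z)\le\eps_{\rm rep}$ for all $s$, and that a
learned stationary policy $\pi$ satisfies
$\|V_A-T^\pi V_A\|_\infty\le\eps_{\rm sel}$ on an event of probability at least
$1-\alpha$. On that event,
\[
\|V^\star-V^\pi\|_\infty\le
\frac{\bar\Delta_\rho+\eps_{\rm rep}+\eps_{\rm sel}}{1-\gamma}.
\]
\end{proposition}

\begin{proof}
The sets $\mathcal Z_\rho(s)$ grow with $\rho$, which gives the first claim. A
$\gamma$-contraction $T$ with fixed point $U$ satisfies
$\|V-U\|\le\|V-TV\|+\gamma\|V-U\|$, that is,
$\|V-U\|\le\|V-TV\|/(1-\gamma)$. Apply this to $(T,V)=(T_A,V^\star)$, where
$0\le V^\star-T_AV^\star\le\bar\Delta_\rho+\eps_{\rm rep}$, and to
$(T,V)=(T^\pi,V_A)$. Add the two bounds.
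\end{proof}

\begin{proposition}[Value tilting]
Let particles $k=0,\dots,M$ have values $v_k$ and estimates $\hat v_k$ with
$|\hat v_k-v_k|\le\eps_Q$. Give them probabilities $w_k\propto e^{\beta\hat v_k}$,
where $\beta>0$. For a nonempty proper subset $H$ of the particles, put
$\delta_H:=\min_{k\in H}v_k-\max_{\ell\notin H}v_\ell$. Then
\[
\frac{w(H)}{1-w(H)}\ge e^{\beta(\delta_H-2\eps_Q)}\frac{|H|}{M+1-|H|}.
\]
\end{proposition}

\begin{proof}
Sum $w_k\ge e^{\beta(\delta_H-2\eps_Q)}w_\ell$ over all pairs $k\in H$,
$\ell\notin H$.
\end{proof}

\end{document}
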